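# A STAIRCASE LAW FOR GENIE-AIDED IMAGE DENOISING UNDER SQUARED AND LOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Ordentlich, Seroussi, Verdú, Weinberger and Weissman [1] carried the discrete universal denoiser (DUDE) of [2] over to images. When its context grows slowly enough, the scheme matches a genie that sees the clean image and selects the best sliding-window denoiser. On a stationary ergodic image it attains the optimal loss $\mathbb D$. They point out that these limits hold however the sides $m,n$ of the image tend to infinity.

In this work we ask how far that guarantee can be improved by a stronger genie, which selects among $2^b$ *arbitrary* denoisers. We keep the requirement that the guarantee hold for every way of sending $m,n$ to infinity, and find that this requirement governs the answer.

Let the channel be invertible with positive entries, and let $b=(mn)^\alpha$. Under squared error or logarithmic loss, the supremum over stationary ergodic images of the fraction of $\mathbb D$ that the genie can remove is $0$ for $\alpha\le 1/2$. It is exactly $1/J$ for
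$$\frac12+\frac1{2J}<\alpha<\frac12+\frac1{2(J-1)},\qquad J=2,3,\dots$$
Under Hamming loss, a gain is possible if and only if $\alpha>1/2$, and no $\alpha<1$ removes all of a positive loss. For this loss we only locate the largest gain on step $J$ between the orders $1/J$ and $1/\sqrt J$.

The staircase is a two-dimensional effect. Along any single increasing sequence of sizes, $\sqrt{mn}\log(mn)$ bits remove the whole loss of a suitable image. Our main inequality shows that the gains on rectangles that cross one another add up, so different shapes must share the total $\mathbb D$.

Earlier lower bounds for the DUDE concern its regret against sliding-window denoisers [3]. The closest work is that of Ordentlich [4], who matches the better of two arbitrary denoisers on the binary symmetric channel (BSC), in expected loss and for every clean sequence. Van Handel [5] relates the pathwise optimality of decisions under partial observation to conditional mixing. Side information of positive rate is the subject of Wyner–Ziv theory [6], whereas our budgets have rate zero. To our knowledge, neither the staircase nor the inequality behind it has appeared before.

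Several of our tools are borrowed. Lemma 1 adapts the perturbation bound of [4, Lemma 5]. Revealing random pixels is a device of [7], and multidimensional ergodic arguments were applied to noisy fields in [8]. Lemma 4 is a weighted form of soft covering [9], and nested block constructions are classical [10].

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the lower bound, and Section 5 constructs the images that attain it. Section 6 specializes to the BSC, and Section 7 lists what remains open.

## 2. PROBLEM SETTING AND NOTATION

The clean image $\mathbf X$ is a stationary random field on $\mathbb Z^2$ over an alphabet $\mathcal A$ of size $M\ge2$. The noisy image $\mathbf Z$ is its output through a memoryless channel $\mathbf\Pi$ on $\mathcal A$. **Throughout, $\mathbf\Pi$ is invertible and its entries are at least $\pi_*>0$.** Positivity is not assumed in [1]; it holds for the BSC.

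We write $V_{m\times n}$ for the rectangle of width $m$ and height $n$, $Z(V)$ for the restriction of $\mathbf Z$ to $V$, and $\mathcal B_r$ for the disc of radius $r$. Logarithms are natural unless a base is shown. Constants $C$ depend only on $\mathbf\Pi$, the loss and the integer $J$, and in Section 5 also on $P_0$.

We consider three kinds of loss.

* A *matrix loss* has outputs in $\mathcal A$, with $0\le\Lambda\le\Lambda_{\max}$ and $\Lambda(a,a)=0$.
* *Squared error* has $\mathcal A\subset[-1,1]$ and real outputs.
* *Logarithmic loss* has distributions $q$ as outputs, with $\Lambda(a,q)=-\log q(a)$.

Let $U(p)$ be the least expected loss for a symbol with law $p$. The *denoisability* is
$$\mathbb D=E\,U\big(P(X_0\in\cdot\mid\mathbf Z)\big)=\inf_r\mathbb D_r,\qquad \mathbb D_r=E\,U\big(P(X_0\in\cdot\mid Z(\mathcal B_r))\big).$$
By stationarity and martingale convergence, this is the quantity $\mathbb D(\mathbf P_{\mathbf X},\mathbf\Pi)$ of [1].

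Let $b$ be a nondecreasing function. A *list denoiser with budget $b$* consists, for each $(m,n)$, of at most $2^{b(mn)}$ denoisers for $V_{m\times n}$. They are arbitrary and may depend on the law of $\mathbf X$. Let $L^*_{m\times n}$ be the smallest of their normalized losses on the realized pair of images. Equivalently, a genie that sees both images sends $b(mn)$ bits to the denoiser. We study
$$\overline L=\limsup_{m,n\to\infty}E\,L^*_{m\times n}=\lim_{t\to\infty}\ \sup_{m,n\ge t}E\,L^*_{m\times n}.$$

We will use one continuity fact repeatedly. Suppose $\psi$ is a function on distributions over $\mathcal A$ with $|\psi|\le C$ and $|\psi(p)-\psi(p')|\le C\|p-p'\|_1^{1/2}$. Each $U$ above is such a function. If two joint laws $P,P'$ of a pair $(X_i,G)$ are at $\ell_1$ distance $t$, then
$$\big|E_P\,\psi(P(X_i\in\cdot\mid G))-E_{P'}\,\psi(P'(X_i\in\cdot\mid G))\big|\le C\sqrt t. \tag{1}$$
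Indeed, the two posteriors are at mean distance at most $2t$ under $P$, and Jensen's inequality applies.

## 3. THE STAIRCASE

Put $\alpha_J=\frac12+\frac1{2J}$, so that $\alpha_1,\alpha_2,\alpha_3,\ldots=1,\frac34,\frac23,\ldots$

**Theorem 1** *Let $J\ge1$ and $\liminf_{N\to\infty} b(N)/N^{\alpha_J}=0$. For every stationary $\mathbf X$ and every list denoiser with budget $b$:*

*(a) under squared error or logarithmic loss, $\ \overline L\ge\big(1-\frac1{J+1}\big)\mathbb D$;*

*(b) under a matrix loss, $\ \overline L\ge\mathbb D-\Lambda_{\max}\sqrt{H(X_0\mid\mathbf Z)/(2J+2)}$;*

*(c) under Hamming loss, $\overline L=0$ implies $\mathbb D=0$.*

For the matching example, fix any of the losses and a distribution $P_0$ of full support on $\mathcal A$. Let $d_0$ be the denoisability of the i.i.d. image with law $P_0$. It is positive for squared, logarithmic and Hamming loss.

**Theorem 2** *Let $J\ge2$ and $\eta>0$. There are a stationary ergodic $\mathbf X$ with $\mathbb D\ge d_0-\eta$ and a list denoiser with budget $N^{\alpha_J}\log N$ such that, with probability one,*
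$$\limsup_{m,n\to\infty}L^*_{m\times n}\le\Big(1-\frac1J\Big)d_0+\eta.$$
*The same bound holds for $\overline L$.*

Let $\gamma(\alpha)$ be the supremum of $1-\overline L/\mathbb D$ over stationary ergodic images with $\mathbb D>0$ and list denoisers with budget $N^\alpha$. Applying Theorem 1 with $J-1$ and Theorem 2 with $J$ gives the following.

**Corollary 1** *Under squared error or logarithmic loss, $\gamma(\alpha)=1/J$ for $\alpha_J<\alpha<\alpha_{J-1}$, $J\ge2$, and $\gamma(\alpha)=0$ for $0\le\alpha\le1/2$.*

Letting $J\to\infty$ in Theorem 1 shows more generally that a budget $N^{1/2+o(1)}$ gives $\overline L\ge\mathbb D$ under all three kinds of loss. For comparison, we record what the construction gives when only one sequence of shapes has to be served.

**Proposition 1** *Let $m_t,n_t$ be nondecreasing and unbounded, and let $\eta>0$. There are a stationary ergodic $\mathbf X$ with $\mathbb D\ge d_0-\eta$ and a list denoiser with budget $\sqrt N\log N$ such that $L^*_{m_t\times n_t}\to0$ with probability one.*

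*Remark:* For a matrix loss, Fatou's lemma gives $E\limsup L^*_{m\times n}\ge\overline L$. Thus Theorem 1 limits improvements of the almost sure part of [1, Theorem 2], as well as of its statement in expectation.

## 4. PROOF OF THE LOWER BOUND

### 4.1. Uncertainty and samples

Fix an auxiliary channel $\Gamma$ with input alphabet $\mathcal A$ and at most $M$ outputs. Let $\phi(p)$ be the mutual information across $\Gamma$ for the input law $p$. This function is concave, takes values in $[0,\log M]$, and satisfies the hypothesis of (1). For a random variable $G$ and a finite set $V$, put
$$\Phi_i(G)=E\,\phi\big(P(X_i\in\cdot\mid G)\big),\qquad \Phi_V(G)=\frac1{|V|}\sum_{i\in V}\Phi_i(G),\qquad \Phi_\infty=\Phi_0(\mathbf Z).$$
Enlarging $G$ cannot increase $\Phi_i(G)$. When $\Gamma$ is noiseless, $\Phi_i(G)=H(X_i\mid G)$.

A *sample* $Y$ of size $s$ from $V$ consists of $s$ draws. Each draw is a uniformly chosen location $i\in V$ together with the output of $\Gamma$ on input $X_i$. Every draw uses new independent randomness.

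Let $Y^t$ denote the first $t$ draws. The chain rule gives $I(\mathbf X;Y\mid G)=\sum_{t=0}^{s-1}\Phi_V(G,Y^t)$, and hence
$$s\,\Phi_V(G,Y)\le I(\mathbf X;Y\mid G)\le s\,\Phi_V(G). \tag{2}$$
Given $\mathbf X$, the sample is independent of any previously defined pair $(G,\Theta)$. Therefore
$$I(Y;\Theta\mid G)=I(\mathbf X;Y\mid G)-I(\mathbf X;Y\mid G,\Theta). \tag{3}$$
Together, (2) and (3) show that a sample can replace any much shorter message:
$$\Phi_V(G,Y)\le\Phi_V(G,\Theta)+H(\Theta)/s. \tag{4}$$

Call $G$ *external* to $F$ if, given $(\mathbf X,G)$, the symbols $Z_i$, $i\in F$, are independent with laws $\Pi(X_i,\cdot)$. Any collection of samples and of noisy pixels outside $F$ is external to $F$. A *subset of rate $\sigma$* contains each location independently with probability $\sigma$, independently of all other variables.

**Lemma 1** *Let $G$ be external to $F$, and let $T\subseteq F$ have rate $\sigma$. For $i\in F$,*
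$$\Phi_i(G,T,Z(F\setminus T))\le\Phi_i(G,Z(F))+C(\sigma^2|F|)^{1/4}.$$

*Proof.* Form $Z^\circ$ from $Z(F)$ by writing a fixed symbol at the locations in $T$. Given $(\mathbf X,G)$, the law of each $Z^\circ_j$ has $\chi^2$ divergence at most $\sigma^2/\pi_*$ from that of $Z_j$. The relative entropy between the laws of $(X_i,G,Z^\circ)$ and $(X_i,G,Z(F))$ is thus at most $\sigma^2|F|/\pi_*$. The left side of the claim is at most $\Phi_i(G,Z^\circ)$. Now apply Pinsker's inequality and (1). ∎

**Lemma 2** *Let $V$ be finite and linearly ordered, let $G$ be external to $V$, and let $T\subseteq V$ have rate $\sigma$. Let $W$ consist of new samples of total size $s$. Put $T_{>i}=\{j\in T:j>i\}$ and $O_i=(G,T,Z(V\setminus T_{>i}))$. Then*
$$\frac1{|V|}\sum_{i\in V}\big[\Phi_i(O_i)-\Phi_i(O_i,W)\big]\le C\Big(\frac{s}{\sigma|V|}\Big)^{1/4}.$$

*Proof.* Put $O_i^-=(G,T_{>i},Z(V\setminus(T_{>i}\cup\{i\})))$ and $I_i=I(W;Z_i\mid O_i^-)$. Reveal the pixels of $T$ in order. The event $i\in T$ is independent of $T_{>i}$, so
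$$\sigma\sum_i I_i=I\big(W;Z(T)\mid G,T,Z(V\setminus T)\big)\le I(W;\mathbf X)\le s\log M.$$

Let $p$ and $p'$ be the laws of $X_i$ given $O_i^-$ and given $(O_i^-,W)$. The corresponding laws of $Z_i$ are $p\mathbf\Pi$ and $p'\mathbf\Pi$. Pinsker's inequality and the invertibility of $\mathbf\Pi$ give $E\|p-p'\|_1\le C\sqrt{I_i}$.

The posteriors given $O_i$ and given $(O_i,W)$ are the Bayes updates of $p$ and $p'$ by $Z_i$. This update is Lipschitz because $\pi_*>0$. Hence $\Phi_i(O_i)-\Phi_i(O_i,W)\le CI_i^{1/4}$, and Jensen's inequality completes the proof. ∎

The next lemma says that the draws of a sample much smaller than $\sqrt{|F|}$ are hardly redundant, whatever the law of the image.

**Lemma 3** *Let $0<\theta\le1$ and $|F|=f\ge\theta^{-4}$. Let $G_*$ be external to $F$, and let $T\subseteq F$ have rate at most $\theta/\sqrt f$. Let $G$ be either $(G_*,T,Z(F\setminus T))$ or $(G_*,T,Z(F))$. A new sample $Y$ of size $s=\lceil\theta^2\sqrt f\,\rceil$ from $F$ satisfies*
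$$\Phi_F(G)-C\theta^{1/4}\le \frac1s I(\mathbf X;Y\mid G)\le\Phi_F(G).$$

*Proof.* By (2), it suffices to bound $\Phi_F(G,Y)$ from below. Take another subset $T'\subseteq F$, of rate $\sigma=\theta/\sqrt f$, and define $O_i$ from $G_*$ and $T'$ as in Lemma 2. Note that $s/(\sigma f)\le2\theta$. Then
$$\begin{aligned}
\Phi_F(G,Y)&\ge\Phi_F(G_*,Y,Z(F))\\
&\ge\frac1f\sum_i\Phi_i(O_i,Y)-C\theta^{1/2}\\
&\ge\frac1f\sum_i\Phi_i(O_i)-C\theta^{1/4}\\
&\ge\Phi_F(G_*,Z(F))-C\theta^{1/4}\ \ge\ \Phi_F(G)-C\theta^{1/4}.
\end{aligned}$$
The second inequality is Lemma 1 for $(G_*,Y)$ and $T'$, followed by monotonicity. The third is Lemma 2, and the last is Lemma 1 for $T$. ∎

### 4.2. Gains on crossing rectangles add up

**Proposition 2** *Let $J\ge1$ and $0<\theta\le1$, and let $\ell\ge\theta^{-4}$ and $K\ge1$ be integers. For $k=0,\dots,J$, let $V_k$ be the rectangle of width $m_k=\ell K^{J-k}$ and height $n_k=\ell K^k$. All have area $N=\ell^2K^J$. Let $\Theta_k$ be a function of $(X(V_k),Z(V_k))$ with $H(\Theta_k)\le\theta^5\sqrt{NK}$, and put $h_k=\Phi_{V_k}(Z(V_k),\Theta_k)$. Then*
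$$\sum_{k=0}^J(\Phi_\infty-h_k)\le\Phi_\infty+C\theta^{1/4}.$$

*Proof.* Set
$$f=N/K,\qquad s=\lceil\theta^2\sqrt f\,\rceil,\qquad\epsilon=\theta^3/\sqrt f,\qquad w=\lceil\theta^4\sqrt{NK}\,\rceil.$$
Then $f\ge\theta^{-4}$, $\epsilon f/s\le\theta$ and $w/(\epsilon N)\le2\theta$.

Let $S$ be the square of side $\ell K^J$. For each $k$, partition $S$ into translates of $V_k$, called *$k$-tiles*. Partition it also into horizontal *$k$-strips* of height $n_k$. For every tile $R$ of every shape, draw a sample $W_R$ of size $w$ from $R$, and let $W$ be the collection of these samples. By (4) and stationarity, every $k$-tile satisfies
$$\Phi_R(Z(R),W_R)\le h_k+\theta. \tag{5}$$

Let $T\subseteq S$ have rate $\epsilon$. We withhold the noisy pixels in $T$ and then return them row by row. For $0\le y\le\ell K^J$, put
$$G_y=\big(W,\ T,\ Z(S\setminus T),\ Z(\text{rows }1,\dots,y\text{ of }S)\big).$$

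*Step 1: the samples do not help at a pixel whose row has not been returned.* Apply Lemma 2 to $S$ in raster order, with trivial $G$. The total sample size is $(J+1)w|S|/N$, which is at most $2(J+1)\theta\epsilon|S|$. Each $O_i$ is a function of $(\mathbf Z,T)$, so $\Phi_i(O_i)\ge\Phi_\infty$. If $i$ lies in row $y(i)$, then $G_{y(i)-1}$ is a function of $(O_i,W)$. Hence
$$\frac1{|S|}\sum_{i\in S}\Phi_i(G_{y(i)-1})\ge\Phi_\infty-C\theta^{1/4}. \tag{6}$$

*Step 2: each new shape contributes its whole gain.* Let $y_k(i)$ be the last row of the $k$-strip containing $i$, and put
$$a_k=\frac1{|S|}\sum_{i\in S}\Phi_i(G_{y_k(i)}).$$
We claim that, for $1\le k\le J$,
$$\Phi_\infty-h_k\le a_{k-1}-a_k+C\theta^{1/4}. \tag{7}$$

The $(k-1)$-strips cut a $k$-tile $R$ into $K$ *cells*, each of area $m_kn_{k-1}=f$. For a cell $F$ occupying rows $y+1,\dots,y'$, write $G^-=G_y$ and $G^+=G_{y'}$. The variables $G_y$ increase with $y$, so the chain rule gives
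$$\sum_{\text{cells }F\text{ of }R}I(Z(R);G^+\mid G^-)\le H(Z(R)\mid G_0)\le\epsilon N\log M.$$
The average term is therefore at most $\epsilon f\log M\le\theta s\log M$.

Let $Y$ be a new sample of size $s$ from $F$. Since $G^+$ determines $G^-$,
$$I(Y;Z(R)\mid G^-)\le I(Y,G^+;Z(R)\mid G^-)=I(Z(R);G^+\mid G^-)+I(Y;Z(R)\mid G^+).$$

Each of $G^-$, $(G^-,Z(R))$, $G^+$ and $(G^+,Z(R))$ has the form required in Lemma 3, with $T\cap F$ as the random subset. Its external part consists of $W$, $T\setminus F$, and the noisy pixels outside $F$ that it contains. Expand both informations involving $Y$ by (3), divide by $s$, and apply Lemma 3. This gives
$$\Phi_F(G^-)-\Phi_F(G^-,Z(R))\le\Phi_F(G^+)-\Phi_F(G^+,Z(R))+\frac1sI(Z(R);G^+\mid G^-)+C\theta^{1/4}.$$

Now average over all cells of all $k$-tiles.

* The mean of $\Phi_F(G^-)$ is at least $\Phi_\infty-C\theta^{1/4}$, by (6).
* The mean of $\Phi_F(G^-,Z(R))$ is at most $h_k+\theta$, by (5).
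* The mean of $\Phi_F(G^+)$ equals $a_{k-1}$.
* The mean of $\Phi_F(G^+,Z(R))$ is at least $a_k$, because $G_{y_k(i)}$ determines $(G^+,Z(R))$ for $i\in F$.

This proves (7).

*Step 3: summation.* By (5), $a_0\le h_0+\theta$, so $\Phi_\infty-h_0\le\Phi_\infty-a_0+\theta$. Add to this the inequalities (7) for $k=1,\dots,J$, and use $a_J\ge0$. ∎

### 4.3. Proof of Theorem 1

Let $\Theta_{m\times n}$ be the index of the best denoiser in the list, so that $H(\Theta_{m\times n})\le b(mn)$. Fix $\theta$ and let $\ell=\lceil\theta^{-4}\rceil$.

For $N=\ell^2K^J$ we have $\sqrt{NK}=\ell^{-1/J}N^{\alpha_J}$. Every large integer lies between $N$ and $2^JN$ for some $N$ of this form. Since $b$ is nondecreasing, the hypothesis provides a $K$ with $b(N)\le\theta^5\sqrt{NK}$.

By Proposition 2, some $k$ has $h_k\ge\frac J{J+1}\Phi_\infty-C\theta^{1/4}$. Both sides of $V_k$ are at least $\ell$. Letting $\theta\to0$, and writing $V=V_{m\times n}$ and $\Theta=\Theta_{m\times n}$, we obtain
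$$\limsup_{m,n\to\infty}\Phi_V(Z(V),\Theta)\ge\frac J{J+1}\,\Phi_\infty. \tag{8}$$
The selected output is a function of $(Z(V),\Theta)$, so
$$E\,L^*_{m\times n}\ge\frac1{|V|}\sum_{i\in V}E\,U\big(P(X_i\in\cdot\mid Z(V),\Theta)\big). \tag{9}$$

(a) For logarithmic loss, take $\Gamma$ noiseless. Then $\phi=U$, and (8) and (9) give the claim. For squared error, let $\Gamma$ output $\pm1$ with mean $\tau a$ on input $a$. A sign with mean $u$ has entropy $\log2-u^2/2+O(u^4)$. Hence $\phi(p)=\frac{\tau^2}2U(p)+O(\tau^4)$, uniformly in $p$. It follows that $\overline L\ge\frac J{J+1}\mathbb D-O(\tau^2)$, and we let $\tau\to0$.

(b) Take $\Gamma$ noiseless and fix $r$. We have $|U(p)-U(p')|\le\frac12\Lambda_{\max}\|p-p'\|_1$. If $\mathcal B_r+i\subseteq V$, Pinsker's inequality therefore bounds the $i$th term of (9) from below by
$$\mathbb D_r-\Lambda_{\max}\sqrt{\tfrac12\big[H(X_0\mid Z(\mathcal B_r))-H(X_i\mid Z(V),\Theta)\big]}.$$
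The remaining locations form a vanishing fraction of $V$. Average over $i$ using Jensen's inequality, pass to the limit along sizes attaining the limit superior in (8), and let $r\to\infty$.

(c) Take $\Gamma$ noiseless. If $\overline L=0$, Fano's inequality makes the left side of (8) zero. Then $H(X_0\mid\mathbf Z)=0$, and so $\mathbb D=0$. ∎

## 5. CONSTRUCTION OF THE EXTREMAL IMAGES

### 5.1. Thinning a block

We first thin an arbitrary distribution on blocks until a short list contains the clean block, while leaving single pixels as hard to estimate as before. For a law $P$ on $\mathcal A^B$, let $d(P)$ be the Bayes loss per pixel given $Z(B)$.

**Lemma 4** *Let $v=|B|$ exceed a constant depending only on $\mathbf\Pi$. For every law $P$ on $\mathcal A^B$ there are a law $P'$, whose support lies in that of $P$, and lists $\mathcal L(z)\subseteq\mathcal A^B$ of size at most $\exp(C\sqrt{v\log v})$, such that:*

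*(i) $d(P')\ge d(P)-C/v$;*

*(ii) for every input $x$ in the support of $P'$, the probability that $x\notin\mathcal L(Z(B))$ is at most $v^{-10}$.*

*Proof.* Write $\Pi(z|x)$ for the block channel and $Q$ for the output law under $P$. Put $\iota(x,z)=\log(\Pi(z|x)/Q(z))$, and let $\bar\iota(x)$ be its mean under input $x$. Changing one coordinate of $z$ changes $\iota$ by at most $c=2\log(1/\pi_*)$.

McDiarmid's inequality [11] bounds the probability of a deviation larger than $t$ by $2\exp(-2t^2/(vc^2))$. Thus for $t=C\sqrt{v\log v}$, the set $\mathcal T_x=\{z:|\iota(x,z)-\bar\iota(x)|\le t\}$ has probability at least $1-v^{-20}$ under input $x$. With $\omega(x)=e^{-\bar\iota(x)-2t}$, we have
$$e^{-3t}Q(z)\le\omega(x)\Pi(z|x)\le e^{-t}Q(z)\qquad(z\in\mathcal T_x). \tag{10}$$

Let $\nu_x$ be independent Poisson variables with means $P(x)/\omega(x)$, and put $\tilde P(x)=\nu_x\omega(x)$. This has mean $P(x)$ and variance $P(x)\omega(x)$. For $i\in B$, define
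$$\Delta_i=\sum_{a,z}\Big|\sum_{x:\,x_i=a}(\tilde P(x)-P(x))\,\Pi(z|x)\Big|.$$
The terms with $z\notin\mathcal T_x$ contribute at most $2v^{-20}$ to $E\Delta_i$. For each $(a,z)$, the sum of the other terms has mean zero and, by (10), variance at most $e^{-t}Q(z)^2$. Hence
$$E\Delta_i\le2v^{-20}+Me^{-t/2}\le3v^{-20}.$$
Fix a realization with $\sum_i\Delta_i\le3v^{-19}$. The output measure $\tilde Q$ of $\tilde P$ then satisfies $\|\tilde Q-Q\|_1\le3v^{-19}$.

Call $z$ *bad* if $\tilde Q(z)>2Q(z)$. The bad outputs have $\tilde Q$-mass at most $6v^{-19}$. Let $\mathcal L(z)$ be empty for bad $z$, and otherwise put
$$\mathcal L(z)=\{x:\nu_x\ge1,\ z\in\mathcal T_x\}.$$
By (10), each member contributes at least $e^{-3t}Q(z)$ to $\tilde Q(z)$. So $|\mathcal L(z)|\le2e^{3t}$.

Finally, delete every $x$ whose output is bad with probability greater than $v^{-11}$. This removes $\tilde P$-mass at most $6v^{-8}$. Normalize the remainder to obtain $P'$. Each remaining $x$ is missed by the list with probability at most $v^{-20}+v^{-11}$, which gives (ii). For every $i$, the laws of $(X_i,Z(B))$ under $P$ and $P'$ are at distance $O(v^{-8})$, so (1) gives (i). ∎

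### 5.2. From blocks to an ergodic image

A *chain* is a sequence of rectangles $B_1,B_2,\dots$, each of which tiles the next and has at most half its area. Fix a small $\eta'>0$.

Start with the i.i.d. law $P_0$ on $B_1$, conditioned on the empirical distribution being within $\eta'$ of $P_0$. Apply Lemma 4 to obtain $P_1$. Having obtained $P_l$, fill $B_{l+1}$ with independent blocks of law $P_l$, and apply Lemma 4 to obtain $P_{l+1}$.

Taking independent copies does not change $d$. The losses in (i) sum to at most $2C/|B_1|$, and by (1) the effect of the initial conditioning vanishes as $|B_1|\to\infty$. Thus, if $B_1$ is large enough,
$$d(P_l)\ge d_0-\eta\qquad\text{for all }l. \tag{11}$$
Call the elements of the support of $P_l$ *codewords of level $l$*. Each is tiled by codewords of every lower level.

For Theorem 2 we use $J$ chains, indexed by $j=0,\dots,J-1$. Chain $j$ consists of the rectangles
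$$B^j_l\ \text{ of width }2^{jl}\text{ and height }2^{(J-1-j)l},\qquad l\ge l_0,$$
where $l_0$ is large. We interleave the chains by columns. Given an image $\mathbf x$ and a *phase* $\varphi\in\{0,\dots,J-1\}$, its $j$th *subimage* is
$$(u,u')\mapsto x_{(Ju+j+\varphi,\;u')}.$$

Let $\Omega_l$ be the set of images with the following property: for some phase, each subimage $j$ is tiled by level-$l$ codewords of chain $j$ along some translate of the $B^j_l$ grid. These sets are closed, shift invariant and decreasing. Put $\Omega=\bigcap_l\Omega_l$. Since there are finitely many phases, each image in $\Omega$ has a phase that works at all levels.

**Lemma 5** *Some stationary ergodic law supported on $\Omega$ has $\mathbb D\ge d_0-\eta$.*

*Proof.* Choose the phase and the $J$ grid offsets uniformly, and fill the tiles independently from the level-$l$ laws. This defines a stationary law $\mu_l$ on $\Omega_l$. Revealing the phase and offsets cannot increase the Bayes loss, so (11) gives $\mathbb D(\mu_l)\ge d_0-\eta$.

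Let $\mu$ be a weak limit point of the $\mu_l$. It is stationary and supported on $\Omega$. By (1), each $\mathbb D_r$ is weakly continuous. Since $\mathbb D_r(\mu_l)\ge d_0-\eta$, it follows that $\mathbb D(\mu)=\inf_r\mathbb D_r(\mu)\ge d_0-\eta$.

Now decompose $\mu$ into ergodic components. Under each component $\mathbf Z$ is ergodic, so its pattern frequencies determine its law. Because $\mathbf\Pi$ is invertible, that law determines the component. The component is therefore almost surely a function of $\mathbf Z$, and $\mathbb D(\mu)$ is the average of the denoisabilities of the components. Almost all components are supported on $\Omega$, and one of these has the required value. ∎

### 5.3. Proof of Theorem 2

Take $\mathbf X$ from Lemma 5. Let $\beta$ be the symbol-by-symbol Bayes rule for $P_0$. Its loss is bounded, because $P_0$ and $\mathbf\Pi$ are positive. We put $\beta$ in every list, and use it alone when $\min\{m,n\}$ is below a large constant.

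*Choice of a block.* Given $(m,n)$, put $N=mn$ and
$$\lambda=\min\{m,n,(\log N)^{1/3}\},\qquad l=\Big\lfloor\frac1J\log_2\frac N{\lambda^2}\Big\rfloor.$$
Let $j\le J-1$ be the largest integer with $2^{jl}\le m/\lambda$. We claim that $B^j_l$ also has height at most $n/\lambda$. This is clear for $j=J-1$. Otherwise $m/\lambda<2^{(j+1)l}$, and the claim follows from $(m/\lambda)(n/\lambda)\ge2^{Jl}$. The area $v$ of $B^j_l$ satisfies
$$N\ge v\ge2^{-J}(N/\lambda^2)^{1-1/J}\ge N^{1/3}.$$

*The list.* A member specifies a phase and an offset of the $B^j_l$ grid in subimage $j$. For each tile that lies completely inside $V_{m\times n}$, it also specifies a position in the list of Lemma 4 for that tile's noisy pixels. The member outputs the word in that position, as point masses under logarithmic loss. It uses $\beta$ on all other pixels, and on any tile whose specified position is empty.

The logarithm of the number of members is at most
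$$C\log N+\frac Nv\,C\sqrt{v\log v}\le CN^{\alpha_J}\lambda\sqrt{\log N}\le CN^{\alpha_J}(\log N)^{5/6}.$$
This is within the budget for large $N$.

*The loss.* Fix $\mathbf x\in\Omega$, and take its correct phase and offset. By Lemma 4(ii), all the complete tiles appear in their lists, except with probability at most $Nv^{-10}\le N^{-2}$. This is summable over $(m,n)$. So, almost surely, for all but finitely many sizes some member has zero loss on these tiles. Since $\lambda\to\infty$, they cover subimage $j$ within $V_{m\times n}$ up to $o(N)$ pixels.

The other $J-1$ subimages contain $(1-1/J+o(1))N$ pixels. They are tiled by codewords of the lowest level, so their empirical distributions are within $\eta'+o(1)$ of $P_0$. The expected loss of $\beta$ on them is thus at most $d_0+C\eta'+o(1)$ per pixel. By Hoeffding's inequality, the probabilities of any fixed excess over this value are summable over $(m,n)$.

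Choosing $\eta'$ small proves the almost sure bound. Since $\beta$ belongs to the list, $L^*$ is bounded, and Fatou's lemma gives the bound on $\overline L$. ∎

### 5.4. Proof of Proposition 1

For large $m$, let $\hat m$ be the largest power of two not exceeding $m/(\log m)^{1/3}$. This is nondecreasing in $m$. The distinct rectangles $\hat m_t\times\hat n_t$, from some index on, form a chain.

Repeat Sections 5.2 and 5.3 with this one chain and no interleaving. At size $m_t\times n_t$ use the block $\hat m_t\times\hat n_t$, whose area is at least $N/(4(\log N)^{2/3})$. The list has logarithmic size at most $C\sqrt N(\log N)^{5/6}$, and the complete tiles cover all but $o(N)$ pixels. ∎

## 6. BINARY IMAGES AND THE BSC

Let $\mathcal A=\{0,1\}$, let the channel be a BSC with $0<\delta<1/2$, and take $P_0$ uniform. Table 1 lists the first steps of the staircase, which do not depend on $\delta$.

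| Exponent $\alpha$ | $[0,\frac12]$ | $\cdots$ | $(\frac58,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,1)$ |
|---|---|---|---|---|---|
| $\gamma(\alpha)$ | $0$ | $\cdots$ | $1/4$ | $1/3$ | $1/2$ |

**Table 1.** Removable fraction of the optimal squared or logarithmic loss.

On the top step, the extremal image has half of its pixels coded along rows and the other half along columns. In a wide, flat window the genie unlocks the first half, and in a tall, narrow one the second.

For Hamming loss, $d_0=\delta$ and $H(X_0\mid\mathbf Z)\le h(\delta)$, where $h$ is the binary entropy in nats. For budget $N^\alpha$ with $\alpha_J<\alpha<\alpha_{J-1}$, Theorems 1 and 2 give
$$\frac\delta J\ \le\ \sup\,(\mathbb D-\overline L)\ \le\ \sqrt{\frac{h(\delta)}{2J}},$$
where the supremum is over stationary ergodic images and list denoisers. Hence the limiting bit-error rate in [1, Theorem 2] can be improved, for some image and all large shapes at once, exactly when $\alpha>1/2$.

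## 7. CONCLUSION

For positive invertible channels, the freedom to send $m$ and $n$ to infinity in any manner makes the optimal denoising loss much harder to beat. A genie with $(mn)^{1/2+o(1)}$ bits cannot improve on it over all shapes. Under squared or logarithmic loss, a genie with $o(mn)$ bits removes at most half of it, and between these budgets the removable fraction takes the values $1/J$.

We have not determined the exact step heights for matrix losses, or the value of $\gamma$ at the exponents $\alpha_J$ themselves. Channels with zero entries also remain open, as does the corresponding law in three or more dimensions, where the shapes of a given volume are no longer ordered by a single aspect ratio.
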